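# Estimation of low rank density matrices far from stabilizer states: exact sampling threshold and error in Bures distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ be a fixed $m\times m$ density matrix of rank $r$, and suppose that $n$ of its Pauli coefficients are sampled at random. It is known that $O(rm\log m)$ coefficients determine $\rho$, and that stabilizer states require the logarithm. We show that correlation with a stabilizer state is the only possible cause of this factor. Suppose that the eigenvectors of $\rho$ have fidelity at most $(r\log m)^{-C}$ with every stabilizer state. Then there is a sharp threshold at $n=6rm$: above it the sampled coefficients stably determine $\rho$ among all density matrices, and below it they do not determine it. The state is not assumed to be random. For small noise of variance $\sigma_\xi^2$ we also find the exact Bures error of the least squares estimator,
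$$H^2(\hat\rho,\rho)=(2+o_P(1))\,\frac{r\sigma_\xi m^{3/2}}{\sqrt{n-6rm}}.$$
Both results hold for every orthogonal basis of Hermitian unitaries, under a fourth moment condition on the support of $\rho$.

## 1. Introduction

Write $\mathbb H_m$ for the space of $m\times m$ Hermitian matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. The states of a quantum system form the set
$$\mathcal S_m=\{S\in\mathbb H_m: S\succeq0,\ \operatorname{tr}S=1\}.$$
In the trace regression model of quantum state tomography, $X_1,\dots,X_n$ are drawn independently and uniformly from an orthonormal basis of $\mathbb H_m$, and one observes
$$Y_j=\langle\rho,X_j\rangle+\xi_j,\qquad j=1,\dots,n.\tag{1.1}$$
The main example is the Pauli basis. A least squares estimator of the unknown state $\rho$ is any
$$\hat\rho\in\operatorname*{argmin}_{S\in\mathcal S_m}\sum_{j=1}^n\big(Y_j-\langle S,X_j\rangle\big)^2 .$$

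Koltchinskii and Xia [16] proved minimax lower bounds for this model. For states of rank $r$, the rate in trace norm and in squared Bures distance is $r\sigma_\xi m^{3/2}/\sqrt n$. Xia and Koltchinskii [27] showed that projecting an unbiased estimator onto $\mathcal S_m$ attains the minimax rates in all Schatten norms, up to logarithms, and they transferred such bounds to $\hat\rho$. For the Pauli basis their bounds stop improving once $\sigma_\xi<1/m$; see also [26].

For smaller noise the first question is how many observables identify the state. Following [14], Gross [13] proved that $O(rm\log m)$ random Pauli coefficients suffice for a fixed state, and that the logarithm is necessary for stabilizer states. Liu [20] proved a restricted isometry property for $n\gtrsim rm\log^6m$, which underlies the error bounds of [12, 26]. For Gaussian designs much more is known: there is a sharp threshold of order $rm$ [2, 6, 7, 9], and the error for small noise can be computed exactly [22]. The universality theorems of [1, 10, 23] extend Gaussian predictions to other designs. They rely on independent entries, light tails or random signs, and do not cover a fixed matrix sampled in a fixed basis.

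The goal of this paper is to find which states pay the logarithmic factor, and exactly how many observables the other states need. We prove that every state whose eigenvectors are nearly uncorrelated with all stabilizer states has its threshold at $6rm$, the Gaussian value. For example, if $\phi$ is any one-qubit state other than the six Pauli eigenstates, then $\phi^{\otimes k}$ has threshold $6\cdot2^k$, whereas $|0\rangle^{\otimes k}$ needs order $k2^k$ observables. Above the threshold we compute the Bures error of $\hat\rho$ in the small noise regime left out of [27].

The proof uses the minimum norm dual certificate, as in [6], and leave-one-out expansions in the spirit of [11]. The certificate is a sparse sum of Pauli matrices. Sums with independent terms were studied in [8], but here each coefficient depends on the whole sample. We show that the centered certificate still behaves like a Gaussian matrix with a state dependent variance profile, whose norm is given by [4]. The only property of the state that we need is that its whole tangent space is spread out in the basis. For the Pauli basis, this is inherited from the eigenvectors.

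All limits are taken as $m\to\infty$. The basis, $\rho$, $r$, $n$ and the noise may depend on $m$ arbitrarily, subject to the stated assumptions. Limits of random variables are in probability, and "w.h.p." means with probability tending to one. We write $|\cdot|$ for Euclidean norms, $\tau=m^{-1}\operatorname{tr}$, and
$$\ell:=r\log m .$$

## 2. Preliminaries

### 2.1. Distances and the tangent space

We use the Schatten norms $\|\cdot\|_p$ and the squared Bures distance
$$H^2(S,\rho)=2-2\|S^{1/2}\rho^{1/2}\|_1 .$$
Throughout, $\rho$ has rank $r$, range $L$ and smallest nonzero eigenvalue $\lambda_r$, and $\Pi$ is the orthogonal projection onto $L$. Put
$$\mathcal P_L^\perp A=(I-\Pi)A(I-\Pi),\qquad \mathcal P_LA=A-\mathcal P_L^\perp A,\qquad T=\mathcal P_L\mathbb H_m .$$
Matrices in $T$ have rank at most $2r$, and
$$\|\mathcal P_LA\|_2^2=2\|A\Pi\|_2^2-\|\Pi A\Pi\|_2^2\le2r\|A\|_\infty^2.\tag{2.1}$$

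For $A\in T$ let $J_A=\Pi A(I-\Pi/2)$. Then $A=J_A+J_A^*$ and $\|J_A\|_2\le\|A\|_2$. Expanding $(\lambda_r\Pi-sJ_A)^*(\lambda_r\Pi-sJ_A)\succeq0$ gives
$$\rho-sA+\frac{s^2}{\lambda_r}J_A^*J_A\succeq0,\qquad s>0.\tag{2.2}$$

### 2.2. Sampling from a basis of unitaries

We consider orthonormal bases of the form $\{P/\sqrt m:P\in\mathcal B\}$, where $\mathcal B$ consists of $m^2$ Hermitian unitary matrices. Thus $P^2=I$ and $\sum_P\langle P,A\rangle P=mA$. Define
$$\varepsilon=\varepsilon(L):=\max_{A\in T,\ \|A\|_2=1}\ \frac1m\sum_{P\in\mathcal B}\langle P,A\rangle^4 .$$
By the Cauchy–Schwarz inequality, $\varepsilon\ge1/m$.

**Assumption 1.** *$\varepsilon\le\ell^{-C_0}$, where $C_0$ is a sufficiently large numerical constant.*

**Assumption 2.** *The pairs $(X_j,\xi_j)$ in (1.1) are i.i.d. with $\mathbb E(\xi|X)=0$ and $\mathbb E\xi^2=\sigma_\xi^2>0$. For every $q\ge1$, $\mathbb E|\xi|^q\le C_q\sigma_\xi^q$ with $C_q$ independent of $m$.*

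**Example: the Pauli basis.** Let $m=2^k$, and let $\mathcal B$ consist of the $k$-fold tensor products of the $2\times2$ identity and the three Pauli matrices. Assumption 2 covers Gaussian noise. It also covers the average of $K$ quantum measurements of each observable, for which $\sigma_\xi^2=(1+o(1))/(Km)$.

A stabilizer state is a common unit eigenvector of $m$ commuting elements of $\mathcal B$. For a unit vector $\phi$ put
$$\kappa(\phi)=\frac1m\sum_{P\in\mathcal B}\langle P\phi,\phi\rangle^4,\qquad \mathsf F(\phi)=\max_{w\text{ stabilizer}}|\langle\phi,w\rangle|^2 .$$
The function $\kappa$ is at most $1$ and is multiplicative under tensor products. The quantity $-\log\kappa$ is the stabilizer Rényi entropy [19]. In [17], $\kappa$ appears as a property of the measurement vectors rather than of the unknown state. The inverse theorem of [3, 5, 21] states that, for a numerical constant $C$,
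$$\kappa(\phi)\le C\,\mathsf F(\phi)^{1/C}.\tag{2.3}$$

**Proposition 1.** *For the Pauli basis and any orthonormal basis $\phi_1,\dots,\phi_r$ of $L$,*
$$\varepsilon(L)\le16r^2\max_j\kappa(\phi_j)^{1/2}.$$

*Proof.* We use the symplectic Fourier transform, as in stabilizer testing [15]. Write $PQP=\chi(P,Q)Q$ with $\chi=\pm1$. The $m^2\times m^2$ matrix $\chi/m$ is orthogonal. For unit vectors $u,\phi$,
$$|\langle P\phi,u\rangle|^2=\frac1m\sum_Q\chi(P,Q)\langle Q\phi,\phi\rangle\langle Qu,u\rangle .$$
Hence
$$\frac1m\sum_P|\langle P\phi,u\rangle|^4=\frac1m\sum_Q\langle Q\phi,\phi\rangle^2\langle Qu,u\rangle^2\le\sqrt{\kappa(\phi)\kappa(u)}\le\sqrt{\kappa(\phi)} .$$
For $A\in T$ with $\|A\|_2=1$, write $J_A=\sum_j\phi_ju_j^*$. Then $\sum_j|u_j|\le\sqrt r$ and $\langle P,A\rangle=2\operatorname{Re}\sum_j\langle P\phi_j,u_j\rangle$. Minkowski's inequality finishes the proof. ∎

### 2.3. Probabilistic tools

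The following known results will be used.

**(K1)** [20, Theorem 2.1]. Let $P_1,\dots,P_k$ be i.i.d. uniform in $\mathcal B$, with $k=\lceil Crm\log^6m\rceil$ for a large numerical $C$. With probability at least $3/4$, all $A$ of rank at most $r$ satisfy $\sum_j\langle P_j,A\rangle^2\le4(k/m)\|A\|_2^2$.

**(K2)** Pisier's inequality [24]. Let $F$ map the uniform cube $\{-1,1\}^M$ into a normed space, and let $D_iF$ be its change when coordinate $i$ is flipped. With independent random signs $\gamma_i$,
$$\mathbb E\|F-\mathbb EF\|\lesssim\log(M+2)\,\mathbb E\Big\|\sum_i\gamma_iD_iF\Big\| .$$

**(K3)** Let $A_i$ be self-adjoint $d\times d$ matrices and $\sigma^2=\|\sum A_i^2\|_\infty$. For independent random signs or standard normal variables $\gamma_i$, we have $\mathbb E\|\sum\gamma_iA_i\|_\infty\lesssim\sigma\sqrt{\log2d}$ [25]. If the $\gamma_i$ are normal and the $A_i$ are pairwise orthogonal, then [4]
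$$\mathbb E\Big\|\sum\gamma_iA_i\Big\|_\infty\le2\sigma+C\big(\sigma\max_i\|A_i\|_2\big)^{1/2}(\log 2d)^{3/4}.$$

**(K4)** [25, Section 3]. For independent random self-adjoint matrices $V_i$ and a fixed self-adjoint $M$,
$$\mathbb E\operatorname{tr}\exp\Big(M+\sum V_i\Big)\le\operatorname{tr}\exp\Big(M+\sum\log\mathbb Ee^{V_i}\Big).$$

**(K5)** Mecke's formula [18]. For a Poisson process $\Omega$ with intensity $\nu$,
$$\mathbb E\sum_{x\in\Omega}F(x,\Omega)=\mathbb E\int F(x,\Omega+x)\,d\nu(x).$$

## 3. Main results

We begin with the threshold for identification.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) If $\liminf n/(rm)>6$, then w.h.p. every $S\in\mathcal S_m$ satisfies*
$$\|S-\rho\|_1\le\ell^6\Big(m\sum_{j=1}^n\langle S-\rho,X_j\rangle^2\Big)^{1/2}.$$
*In particular, $\hat\rho=\rho$ when there is no noise.*

*(b) If $\limsup n/(rm)<6$, then w.h.p. there is $S\in\mathcal S_m$ with $\langle S,X_j\rangle=\langle\rho,X_j\rangle$ for all $j$ and $\|S-\rho\|_1\ge\lambda_r\ell^{-9}$.*

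With noise, the threshold acts as a loss of $6rm$ observations.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $n/(rm)\to\alpha\in(6,\infty)$. Then every least squares estimator satisfies*
$$\|\hat\rho-\rho\|_1=O_P\Big(\ell^6\,\frac{r\sigma_\xi m^{3/2}}{\sqrt n}\Big).$$
*If moreover $m\sigma_\xi\le\lambda_r\ell^{-14}$, then*
$$H^2(\hat\rho,\rho)=(2+o_P(1))\frac{r\sigma_\xi m^{3/2}}{\sqrt{n-6rm}}$$
*and*
$$\sum_{j=1}^n\big(Y_j-\langle\hat\rho,X_j\rangle\big)^2=(1+o_P(1))\,\sigma_\xi^2\,(n-6rm).$$

For pure states, the noise condition is, up to logarithms, the complement of the condition $\sigma_\xi\ge1/m$ of [27]. Proposition 1 and (2.3) immediately give the following form of these results for Pauli measurements.

**Theorem 3.** *There is a numerical constant $C_1$ with the following property. Let $\mathcal B$ be the Pauli basis, and let $\phi_1,\dots,\phi_r$ be orthonormal eigenvectors of $\rho$ spanning $L$. If*
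$$\max_j\kappa(\phi_j)\le(r\log m)^{-C_1}\qquad\text{or}\qquad\max_j\mathsf F(\phi_j)\le(r\log m)^{-C_1},$$
*then Assumption 1 holds, and Theorems 1 and 2 apply to $\rho$.*

Thus a pure state of $k$ qubits can fail to have threshold $6\cdot2^k$ only if it has fidelity at least $k^{-C_1}$ with some stabilizer state. Section 5 shows that a polynomial bound of this kind is necessary.

The proofs use a Poisson number of observations. Let $P=\sqrt mX$, and let $\zeta$ be either $0$ or $\xi/(\sigma_\xi\sqrt{rm})$. We set $\theta=0$ in the first case and $\theta=1$ in the second, so that $\mathbb E\zeta^2=\theta/(rm)$. Let $\Omega$ be a Poisson process on $\mathcal B\times\mathbb R$ with intensity $\nu=n\cdot\mathrm{Law}(P,\zeta)$. Its points $x=(P_x,\zeta_x)$ are counted with multiplicity. Write
$$\mathcal AA=(\langle P_x,A\rangle)_{x\in\Omega},\qquad \zeta=(\zeta_x)_{x\in\Omega}.$$

The next theorem provides a dual certificate and a matching primal construction. It is proved in Section 4.

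**Theorem 4.** *Suppose that Assumption 1 holds, that Assumption 2 holds if $\theta=1$, and that $n/(rm)\to\alpha\in(2,\infty)$. Fix $t>0$ and put*
$$\beta=\alpha-2,\qquad v=\beta(t^2+\theta).$$
*There is a random $\Delta\in T$ such that, with $y=\zeta+\mathcal A\Delta$, the following hold.*

*(i) $\mathcal P_L\mathcal A^*y=\beta t\,\Pi-\ell^{-6}\Delta$ and $\|\mathcal P_L^\perp\mathcal A^*y\|_\infty\le2\sqrt v+o_P(1)$.*

*(ii) $\|\Delta\|_2=O_P(1)$, $\ \operatorname{tr}\Delta\to t$, $\ \langle y,\zeta\rangle\to\beta\theta$ and $|y|^2\to v$.*

*(iii) For every $\delta>0$ there are a random $W\succeq0$ and numbers $b_m\to b$, with $|b-2/\sqrt v|<\delta$, such that*
$$\|W\|_\infty=O(1/m),\qquad\operatorname{tr}W\to1,\qquad|\mathcal AW-b_my|=o_P(\ell^{-4}).$$

*(iv) W.h.p., $|\mathcal AA|\le\ell^4\|A\|_1$ for all $A\in\mathbb H_m$, and $|\mathcal AA|\ge\ell^{-1}\|A\|_2$ for all $A\in T$.*

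An i.i.d. sample of size $n$ can be coupled so that w.h.p. it contains a Poisson sample of mean size $n-n^{2/3}$ and is contained in one of mean size $n+n^{2/3}$. We use the smaller sample for lower bounds on $|\mathcal AZ|$ and $|\zeta-\mathcal AZ|$, and the larger one for upper bounds, without further comment.

Let $Z$ be a positive multiple of $S-\rho$, where $S\in\mathcal S_m$. Put
$$a(Z)=\|\mathcal P_L^\perp Z\|_1=-\langle\Pi,Z\rangle .$$
By (iv), w.h.p. all such $Z$ satisfy
$$\|\mathcal P_LZ\|_2\le\ell|\mathcal AZ|+\ell^5a(Z).\tag{3.1}$$
Combining this with (i) and (ii) gives, uniformly in $Z$,
$$\langle y,\mathcal AZ\rangle\le\big(2\sqrt v-\beta t+o_P(1)\big)a(Z)+o_P(1)|\mathcal AZ|.\tag{3.2}$$

*Proof of Theorem 1.* By monotonicity in the sample, we may assume that $n/(rm)\to\alpha$, with $6<\alpha<\infty$ in (a) and $2<\alpha<6$ in (b). Take $\theta=0$ and $t=1$, so that $v=\beta$.

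(a) Here $\beta>2\sqrt\beta$. Since $\langle y,\mathcal AZ\rangle\ge-|y||\mathcal AZ|$, bound (3.2) gives, w.h.p.,
$$a(Z)\le C_\alpha|\mathcal AZ|.\tag{3.3}$$
The claim follows from (3.1) and $\|Z\|_1\le\sqrt{2r}\|\mathcal P_LZ\|_2+a(Z)$.

(b) We first show that, on the event in (iv), for every $A\in\mathbb H_m$ there is $E\in\mathbb H_m$ with
$$\mathcal AE=\mathcal AA,\qquad\|E\|_\infty\le\ell^4|\mathcal AA|/m.\tag{3.4}$$
Let $B=\sum u_PP$ be a linear combination of the distinct sampled matrices. Then $m|u|\le|\mathcal AB|\le\ell^4\|B\|_1$, and therefore
$$|\langle A,B\rangle|\le|\mathcal AA|\,|u|\le\ell^4|\mathcal AA|\,\|B\|_1/m .$$
The Hahn–Banach theorem gives (3.4).

Since $2/\sqrt\beta>1$, we can choose $W$ in (iii) with $b>1$. Put
$$Z_1=-\Delta+\ell^{-9}J_\Delta^*J_\Delta+W/b_m .$$
Then $\operatorname{tr}Z_1\to-1+1/b<0$ and $|\mathcal AZ_1|=o_P(\ell^{-4})$. Also $\mathbb E|\mathcal A(I/m)|^2=n/m^2=o(\ell^{-8})$, because $1/m\le\varepsilon$. By (3.4), there are $E_1,E_0$ of operator norm $o_P(1/m)$ such that $Z_1-E_1$ and $I/m-E_0$ lie in the kernel of $\mathcal A$.

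Choose $\gamma$ so that
$$Z=Z_1-E_1+\gamma(I/m-E_0)$$
has trace zero. Then $\gamma\to1-1/b>0$, so w.h.p. $\gamma(I/m-E_0)-E_1\succeq0$. By (2.2) with $s=\lambda_r\ell^{-9}$, the matrix $S=\rho+sZ$ is a density matrix, and $\mathcal AS=\mathcal A\rho$. Finally, $\|Z\|_1\ge2|\langle\Pi,Z\rangle|\to2$. ∎

*Proof of Theorem 2.* Take $\theta=1$ and $s=m\sqrt r\,\sigma_\xi$. The matrix $\hat Z=(\hat\rho-\rho)/s$ minimizes $|\zeta-\mathcal AZ|$ over $(\mathcal S_m-\rho)/s$. Hence $|\mathcal A\hat Z|\le2|\zeta|=O_P(1)$. Theorem 1 and (3.3) give $\|\hat Z\|_1=O_P(\ell^6)$ and $\hat a:=a(\hat Z)=O_P(1)$. This proves the first claim.

Now assume the noise condition, so that $s/\lambda_r\le\ell^{-13}$. The strictly convex function
$$\Phi(t)=\sqrt{\beta(1+t^2)}-2t$$
attains its minimum $\sqrt{\beta-4}$ at $t_*=2/\sqrt{\beta-4}$.

For an upper bound on the residual, apply Theorem 4 with $t=t_*$ and set
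$$Z=-\Delta+(s/\lambda_r)J_\Delta^*J_\Delta+\gamma W,$$
where $\gamma$ makes the trace zero. Then $\gamma\to t_*>0$, so $\rho+sZ\in\mathcal S_m$ w.h.p. by (2.2). Moreover, $|\zeta-\mathcal AZ|\to\sqrt v\,|1-t_*b|$. Since $b$ can be arbitrarily close to $2/\sqrt v$,
$$|\zeta-\mathcal A\hat Z|\le\Phi(t_*)+o_P(1).\tag{3.5}$$

For a lower bound, apply Theorem 4 with any fixed $t>0$. By (3.2),
$$|\zeta-\mathcal A\hat Z|\ge\frac{\langle y,\zeta-\mathcal A\hat Z\rangle}{|y|}\ge\sqrt\beta\,\frac{1+t\hat a}{\sqrt{1+t^2}}-2\hat a-o_P(1)=\Phi(t)+\Phi'(t)(\hat a-t)-o_P(1).$$
With $t=t_*$, this and (3.5) give $|\zeta-\mathcal A\hat Z|^2\to\alpha-6$, which is the claim about the residual sum of squares. With $t\ne t_*$ they give $\Phi'(t)(\hat a-t)<0$ w.h.p. Taking $t$ on either side of $t_*$ shows that $\hat a\to t_*$.

It remains to pass to the Bures distance. Let $S_0=\Pi\hat\rho\Pi$ and $D=\rho^{1/2}-S_0^{1/2}$. We have $\|\hat\rho^{1/2}\rho^{1/2}\|_1=\|S_0^{1/2}\rho^{1/2}\|_1$. This number lies between $\operatorname{tr}(S_0^{1/2}\rho^{1/2})$ and $(1+\operatorname{tr}S_0)/2$, and $\operatorname{tr}S_0=1-s\hat a$. Therefore
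$$0\le H^2(\hat\rho,\rho)-s\hat a\le\|D\|_2^2 .$$
From $\rho-S_0=\rho^{1/2}D+DS_0^{1/2}$ we get $\langle D,\rho-S_0\rangle\ge\lambda_r^{1/2}\|D\|_2^2$. Hence $\|D\|_2^2\le s^2\|\hat Z\|_2^2/\lambda_r=o_P(s)$. Thus $H^2(\hat\rho,\rho)/s\to2/\sqrt{\alpha-6}$, as claimed. ∎

## 4. Proof of Theorem 4

### 4.1. Adding and removing an observation

A random variable is called $O_*(1)$ if, for some numerical $C$, its $L^q$ norm is $O(\ell^C)$ for every fixed $q$. It is called $o_*(1)$ if, in addition, its $L^1$ norm is $O(\ell^C\varepsilon^{1/C})$. Implied constants may depend on fixed parameters, but the exponents never do. When a bound involves an index, one random variable serves for all values of the index.

By Hölder's inequality, $O_*(1)\,o_*(1)=o_*(1)$, and fixed positive powers of $o_*(1)$ quantities are $o_*(1)$. Also $1/m=o_*(1)$. Only finitely many exponents occur, so we can choose $C_0$ such that every $o_*(1)$ quantity below is $o(\ell^{-8})$ in $L^2$.

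Let $\Omega'$ be an independent copy of $\Omega$, and let $\mu$ be the measure $\nu+\Omega+\Omega'$. The definitions give
$$\int\langle P_x,A\rangle P_x\,d\nu=\frac nmA,\qquad \int\langle P_x,A\rangle^4d\nu\le\frac nm\begin{cases}\|A\|_1^4,&A\in\mathbb H_m,\\ \varepsilon\|A\|_2^4,&A\in T.\end{cases}\tag{4.1}$$
We also have
$$\int\langle P_x,A\rangle^2d\mu\le O_*(1)\|A\|_1^2,\qquad A\in\mathbb H_m.\tag{4.2}$$

To prove (4.2), let $\Theta=\max_{\|A\|_1\le1}|\mathcal AA|^2$. The maximum is attained at a matrix of rank one, so (K1) gives $\mathbb P(\Theta>u)\le1/2$ for some $u=O(\ell^6)$. As a function of the sample, $\Theta$ is monotone and subadditive, and one point contributes at most $1$. Run the Poisson process in time, and start a new block whenever the value of $\Theta$ on the current block exceeds $u$. The strong Markov property gives $\mathbb P(\Theta>j(u+1))\le2^{-j}$. This proves (4.2) and the first part of (iv).

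Put $\eta=\ell^{-6}$, and let $c$ be the positive fixed point of
$$\Lambda(u)=\frac{n/m}{1+2r/(u+\eta)} .$$
Put $h=2r/(c+\eta)$ and $\bar e=1/(1+h)$. Then $c=\bar e\,n/m$, $c/r\to\beta$ and $h\to2/\beta$. Define
$$\mathcal R=\mathcal A^*\mathcal A,\qquad\mathcal G=(\mathcal P_L\mathcal R\mathcal P_L+\eta)^{-1}\mathcal P_L,\qquad\Delta=\mathcal G(\beta t\,\Pi-\mathcal A^*\zeta).$$
The identity in (i) holds by this definition. For all $x,z\in\mathcal B\times\mathbb R$, whether sampled or not, put
$$y_x=\zeta_x+\langle P_x,\Delta\rangle,\qquad g_{xz}=\langle P_x,\mathcal GP_z\rangle,$$
$$N=\mathcal A^*y-c\Delta,\qquad N_x=(\mathcal R-c)\mathcal GP_x,\qquad B_x=P_x-N_x .$$
We also index $g$ by elements of $\mathcal B$. Note that
$$\mathcal P_L^\perp N=\mathcal P_L^\perp\mathcal A^*y,\qquad\mathcal P_LN=\beta t\,\Pi-(c+\eta)\Delta.\tag{4.3}$$

Let $D_x$ denote the change in a function of $\Omega$ when $x$ is added or removed. In sums over $\Omega$ it means removal. In sums over $\Omega'$ and in integrals against $\nu$ it means addition. Put $e_x=1/(1+g_{xx})$ for addition and $e_x=-1/(1-g_{xx})$ for removal. With $A\otimes A$ denoting the operator $\langle A,\cdot\rangle A$, the Sherman–Morrison formula gives
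$$\begin{aligned}D_x\mathcal G&=-e_x\,\mathcal GP_x\otimes\mathcal GP_x,& D_x\Delta&=-e_xy_x\,\mathcal GP_x,\\ D_xy_z&=-e_xy_xg_{xz},& D_xN&=e_xy_xB_x.\end{aligned}\tag{4.4}$$
In particular, adding $x$ multiplies $y_x$ and $\mathcal GP_x$ by $e_x\in(0,1]$. For removal, $|e_x|=1+g_{xx}(\Omega-x)\le1+2r/\eta$.

By (4.2), $\mathcal R$ has norm $O_*(1)$ from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. By (2.1), $\mathcal G$ has norm at most $2r/\eta$ from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. Since $\int\zeta_x^2d\mu=O_*(1)$, it follows that
$$\|\Delta\|_1,\quad\|N\|_\infty,\quad\|B_x\|_\infty,\quad\int y_x^2\,d\mu,\quad\int g_{xz}^2\,d\mu(x)\qquad\text{are all }O_*(1).\tag{4.5}$$
Furthermore,
$$\int\langle B_x,A\rangle^2d\mu\le O_*(1)\|A\|_1^2,\qquad\int g_{xz}^4\,d\nu(x)=o_*(1),\qquad\int y_x^4\,d\mu=o_*(1).\tag{4.6}$$
The first bound follows from (4.2) and $\langle B_x,A\rangle=\langle P_x,A-\mathcal G(\mathcal R-c)A\rangle$. The fourth moments against $\nu$ are bounded by (4.1) and $n\mathbb E\zeta^4=O(1/m)$. The expected sum of $y_x^4$ over $\Omega'$ equals the expected integral against $\nu$. By (K5) and $e_x\le1$, the expected sum over $\Omega$ is no larger.

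Call $F:\mathbb H_m\to\mathbb R$ *$j$-regular* if its derivatives of orders $1,\dots,j$ are uniformly $O(\ell^8)$ as multilinear forms on $(\mathbb H_m,\|\cdot\|_\infty)$.

**Lemma 1.** *(a) If $F(\Omega)$ is a self-adjoint operator on a space of dimension at most $m^2$, then*
$$\mathbb E\|F-\mathbb EF\|_\infty\lesssim(\log m)^{3/2}\Big(\mathbb E\Big\|\sum_{x\in\Omega+\Omega'}(D_xF)^2\Big\|_\infty\Big)^{1/2}.$$
*(b) If the functions $F_P$, $P\in\mathcal B$, are uniformly $2$-regular, then*
$$\max_P|F_P(N)-\mathbb EF_P(N)|=o_*(1).$$

*Proof.* (a) Given $\Omega+\Omega'$, the process $\Omega$ is a uniformly random subset of its points, and $\Omega'$ is the complement. Hence
$$\mathbb E\|F-\mathbb EF\|_\infty\le\mathbb E\|F(\Omega)-F(\Omega')\|_\infty\le2\,\mathbb E\|F-\mathbb E(F\mid\Omega+\Omega')\|_\infty .$$
Apply (K2) and (K3) conditionally, and then the Cauchy–Schwarz inequality.

(b) By (4.4) and Taylor's formula,
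$$D_xF_P(N)=e_xy_x\langle B_x,\nabla F_P(N)\rangle+O_*(1)y_x^2 .$$
By (4.6), $\max_{x\in\Omega+\Omega'}|y_x|=o_*(1)$, and the sum of the squared increments is $o_*(1)$ uniformly in $P$. Apply (a) to the diagonal matrix with entries $F_P(N)$. ∎

### 4.2. The leverages

The leverages $g_{PP}$ need not all be close to $h$. We show that the exceptional ones carry little weight in every direction of $T$. For a function $u$ on $\mathcal B$, define an operator on $T$ by
$$\mathcal T(u_P)=\frac n{m^2}\sum_Pu_P\;\mathcal P_LP\otimes\mathcal P_LP .$$
The map $\mathcal T$ preserves order, and $\mathcal T(1)=n/m$.

**Lemma 2.** $\ \|\mathcal T(|g_{PP}-h|)\|_\infty=o_*(1)$.

*Proof.* Let $h_P=\mathbb Eg_{PP}$ and $u_P=|g_{PP}-h_P|$. We have $|D_xu_P|\le|D_xg_{PP}|=|e_x|g_{Px}^2$. Lemma 1(a), (K5) and (4.6) give $\mathbb Eu_P=o_*(1)$ uniformly in $P$. Hence $\|\mathbb E\mathcal T(u_P)\|_\infty=o_*(1)$.

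Let $\mathcal M_x=|e_x|\,\mathcal T(g_{Px}^2)$. Since $-\mathcal M_x\preceq D_x\mathcal T(u_P)\preceq\mathcal M_x$, we can write $D_x\mathcal T(u_P)=\mathcal M_x^{1/2}\mathcal K_x\mathcal M_x^{1/2}$ with a self-adjoint contraction $\mathcal K_x$. Therefore
$$(D_x\mathcal T(u_P))^2\preceq\|\mathcal M_x\|_\infty\,\mathcal M_x .$$
By Cauchy–Schwarz and (4.1), $\|\mathcal M_x\|_\infty=o_*(1)$. By (4.5), $\sum_{x\in\Omega+\Omega'}\mathcal M_x\preceq O_*(1)$. Lemma 1(a) now gives
$$\|\mathcal T(u_P)\|_\infty=o_*(1).\tag{4.7}$$

It remains to compare $h_P$ with $h$. Put $\mathcal C=\mathcal T((1+h_P)^{-1})$. By (K5) and (4.7), as operators on $T$,
$$\mathrm{Id}-\eta\,\mathbb E\mathcal G=\mathbb E\,\mathcal P_L\mathcal R\mathcal G=\mathbb E\big[\mathcal T((1+g_{PP})^{-1})\,\mathcal G\big]=\mathcal C\,\mathbb E\mathcal G+o_*(1).$$
Thus $\mathbb E\mathcal G=(\mathcal C+\eta)^{-1}+o_*(1)$ in operator norm.

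By (2.1), $\|\mathcal P_LP\|_2^2=2r-d_P$, where $d_P=\|\Pi P\Pi\|_2^2$. The function $d_P$ is a sum of $r^2$ terms $\langle P,A\rangle^2$ with $A\in T$ and $\|A\|_2=1$. So $\|\mathcal T(d_P)\|_\infty=o_*(1)$ by (4.1). If $c_-\le c_+$ are the extreme eigenvalues of $\mathcal C$, then
$$\frac{2r-d_P}{c_++\eta}-o_*(1)\le h_P\le\frac{2r}{c_-+\eta}+o_*(1).\tag{4.8}$$
Substituting this into the definition of $\mathcal C$ gives
$$c_-\ge\Lambda(c_-)-o_*(1),\qquad c_+\le\Lambda(c_+)+o_*(1).$$
For $u\ge0$ we have
$$\Lambda(u)-u=(c-u)\,\frac{u+\eta n/(mc)}{u+\eta+2r},$$
and the fraction is at least $\eta/(\eta+2r)$ because $c\le n/m$. Hence $c_\pm=c+o_*(1)$. By (4.8), $|h_P-h|\le d_P/\eta+o_*(1)$. Together with (4.7), this proves the lemma. ∎

Since $(e_x-\bar e)^2\le|e_x-\bar e|\le|g_{xx}-h|$ for additions, Lemma 2 and Cauchy–Schwarz give, for all $A\in T$ and $V\in\mathbb H_m$,
$$\Big|\int e_x\langle P_x,A\rangle\langle P_x,V\rangle\,d\nu-c\langle A,V\rangle\Big|\le o_*(1)\|A\|_2\|V\|_2.\tag{4.9}$$
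Taking the trace in Lemma 2 and using $\|\mathcal P_LP\|_2^2\ge r$ gives $m^{-2}\sum_P|g_{PP}-h|=o_*(1)$. Using this and Cauchy–Schwarz for $\zeta_x$, and Lemma 2 for $\langle P_x,\Delta\rangle$, we get
$$\int|e_x-\bar e|\,(\zeta_x^2+y_x^2)\,d\nu=o_*(1).\tag{4.10}$$

*Proof of the second part of (iv).* Split $\Omega$ into independent Poisson processes $\Omega_1,\Omega_2$ with mean sizes asymptotic to $(2+\beta/2)rm$ and $(\beta/2)rm$. Let $\mathcal R_1,\mathcal G_1,h_1$ be the objects defined above for $\Omega_1$, and put $K=h_1+1=O(1)$. Call $P$ good if $\langle P,\mathcal G_1P\rangle\le K$. Let $k_P$ be the multiplicity of $P$ in $\Omega_2$, and put
$$\mathcal Q=\sum_{P\text{ good}}k_P\;\mathcal P_LP\otimes\mathcal P_LP .$$
Condition on $\Omega_1$. By Lemma 2, w.h.p. $\mathbb E\mathcal Q\succeq\beta r/4$ on $T$.

For good $P$, the operator $\mathcal Y_P=K^{-1}\mathcal G_1^{1/2}P\otimes\mathcal G_1^{1/2}P$ lies between $0$ and $1$. Hence
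$$\log\mathbb Ee^{-k_P\mathcal Y_P}=(\mathbb Ek_P)(e^{-\mathcal Y_P}-1)\preceq-\tfrac12(\mathbb Ek_P)\mathcal Y_P .$$
By (K4) and Markov's inequality, with conditional probability at least $1-1/m$,
$$\tfrac12\sum_{P\text{ good}}(\mathbb Ek_P)\mathcal Y_P\preceq\sum_{P\text{ good}}k_P\mathcal Y_P+3\log m .$$
Conjugating by $\mathcal G_1^{-1/2}$ on $T$ yields
$$\beta r/8\preceq\mathcal Q+3K\log m\,(\mathcal P_L\mathcal R_1\mathcal P_L+\eta).$$
Since $\eta\log m\to0$, we conclude that w.h.p. $\mathcal P_L\mathcal R\mathcal P_L\succeq c_\alpha r/\log m\succeq\ell^{-2}$ on $T$. ∎

### 4.3. Comparison with a Gaussian matrix

With independent standard normal variables $\gamma_P$, define
$$\omega_P=\bar e^{\,2}\,\mathbb E\int_{\{P_x=P\}}y_x^2\,d\nu,\qquad v_m=\sum_P\omega_P,\qquad\Gamma=\sum_P\sqrt{\omega_P}\,\gamma_PP .$$
By Cauchy–Schwarz and (4.6),
$$\delta_m:=m\sum_P\omega_P^2\le\frac nm\,\mathbb E\int y_x^4\,d\nu=o_*(1).$$

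**Lemma 3.** *Uniformly over $4$-regular functions $F$, we have $\mathbb EF(N)=\mathbb EF(\Gamma)+o_*(1)$.*

*Proof.* Let $V=V(\Omega)\in\mathbb H_m$. Formula (K5), bound (4.9) and $\mathbb E(\zeta|P)=0$ give two integration by parts formulas:
$$\mathbb E\langle N,V\rangle=\mathbb E\int e_xy_x\langle P_x,D_xV\rangle\,d\nu(x)+\mathbb E\big[o_*(1)\|V\|_2\big],\tag{4.11}$$
$$\mathbb E\langle N_z,V\rangle=\mathbb E\int e_xg_{xz}\langle P_x,D_xV\rangle\,d\nu(x)+\mathbb E\big[o_*(1)\|V\|_2\big].\tag{4.12}$$
Take $V=\nabla F(N)$ in (4.11). Taylor's formula, (4.4), (4.10) and $\int|y_x|^3d\nu=o_*(1)$ give
$$\mathbb EF'(N)[N]=\bar e^{\,2}\,\mathbb E\int y_z^2\big(F''(N)[P_z,P_z]-F''(N)[P_z,N_z]\big)\,d\nu(z)+o_*(1).\tag{4.13}$$

We claim that the term containing $N_z$ is $o_*(1)$. For each $z$, apply (4.12) to the matrix $V_z$ defined by $\langle V_z,\cdot\rangle=y_z^2F''(N)[P_z,\cdot]$. Since $\|V_z\|_2\le O_*(1)y_z^2$, the errors integrate to $o_*(1)$. For the main term, define $U_x,U_x'\in\mathbb H_m$ by
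$$\langle\cdot,U'_x\rangle=F''(N+D_xN)[\cdot,P_x],\qquad\langle\cdot,U_x\rangle=\langle\cdot,U'_x\rangle-F''(N)[\cdot,P_x].$$
These matrices do not depend on $z$. They satisfy $\|U'_x\|_1=O_*(1)$ and $\|U_x\|_1\le O_*(1)|y_x|$. Moreover,
$$\langle P_x,D_xV_z\rangle=y_z^2\langle P_z,U_x\rangle+D_x(y_z^2)\langle P_z,U'_x\rangle,\qquad|D_x(y_z^2)|\le2|y_xy_zg_{xz}|+y_x^2g_{xz}^2 .$$

Put $G_x^2=\int y_z^2g_{xz}^2\,d\nu(z)$. By (4.5), $\int G_x^2\,d\nu(x)=O_*(1)$. Hölder's inequality with exponents $2,4,4$, together with (4.1) and (4.6), gives
$$\int|g_{xz}y_z|\cdot|y_z|\cdot|\langle P_z,U_x\rangle|\,d\nu(z)\le o_*(1)\,G_x|y_x|,$$
$$|y_x|\int|g_{xz}y_z|\cdot|g_{xz}|\cdot|\langle P_z,U'_x\rangle|\,d\nu(z)\le o_*(1)\,G_x|y_x|,$$
$$y_x^2\int g_{xz}^2\cdot|g_{xz}|\cdot|\langle P_z,U'_x\rangle|\,d\nu(z)\le o_*(1)\,y_x^2 .$$
Integrating in $x$ proves the claim.

The functions $F''(\cdot)[P,P]$ are $2$-regular. By Lemma 1(b), we may replace $F''(N)[P_z,P_z]$ in (4.13) by its expectation. We obtain the Stein identity
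$$\mathbb EF'(N)[N]=\sum_P\omega_P\,\mathbb EF''(N)[P,P]+o_*(1).\tag{4.14}$$

For $0<u\le1$ let $F_u(A)=\mathbb EF(uA+\sqrt{1-u^2}\,\Gamma)$. Gaussian integration by parts gives
$$\partial_uF_u(A)=u^{-1}\Big(F_u'(A)[A]-\sum_P\omega_PF_u''(A)[P,P]\Big).$$
The functions $u^{-1}F_u$ are uniformly $4$-regular. Apply (4.14) to them and integrate over $u$. ∎

Let $\pi_v$ denote the centered semicircle law of variance $v$. Let $f$ be a fixed real trigonometric polynomial of any period, and let $\tilde f$ be a primitive of $f$. Put
$$F_f(A)=\tau\tilde f(A),\qquad\Psi_P(A)=F_f''(A)[P,P].$$
Then $\nabla F_f(A)=f(A)/m$. By Duhamel's formula, the map $A\mapsto f(A)$ has bounded derivatives of every order in the operator norm. Hence $F_f$, $\tau f(\cdot)$ and all $\Psi_P$ are $4$-regular, and the $\Psi_P$ are uniformly bounded.

**Lemma 4.** *If $v_m=O(1)$, then $\mathbb E\|\Gamma\|_\infty\le2\sqrt{v_m}+o_*(1)$. Moreover, with $b_m=v_m^{-1}\int uf(u)\,d\pi_{v_m}(u)$,*
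$$\mathbb E\tau f(\Gamma)=\int f\,d\pi_{v_m}+O(\delta_m),\qquad\sum_P\omega_P\,|\mathbb E\Psi_P(\Gamma)-b_m|=O(\delta_m).$$

*Proof.* The indices with $m\omega_P>\sqrt{\delta_m}$ have total weight at most $\sqrt{\delta_m}$. Apply the first bound of (K3) to these indices and the second bound to the others. This gives the estimate of the norm.

For the other claims we use Wick's formula. Let $|w_P|,|w'_P|\le\omega_P$, and let $A_1,\dots,A_4$ be unitary. Use Kronecker products, and let $\mathsf S$ be the swap on $\mathbb C^m\otimes\mathbb C^m$. Then
$$\tau(PA_1QA_2PA_3QA_4)=\frac1m\operatorname{tr}\big[\mathsf S\,(P\otimes P)(A_1\otimes A_3)(Q\otimes Q)(A_2\otimes A_4)\big].$$
Since $\|\sum_Pw_P\,P\otimes P\|_2^2\le m\delta_m$, Cauchy–Schwarz gives
$$\Big|\sum_{P,Q}w_Pw'_Q\,\tau(PA_1QA_2PA_3QA_4)\Big|\le\delta_m.\tag{4.15}$$
In the expansion of $\mathbb E\tau\Gamma^{2j}$, each noncrossing pairing contributes $v_m^j$, because $P^2=I$. Every other pairing contributes at most $\delta_mv_m^{j-2}$, by (4.15) applied to one crossing.

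For the monomial $u^k$ in place of $f$, we have $\Psi_P(A)=\sum_{i+j=k-1}\tau(PA^iPA^j)$. Thus $\mathbb E\Psi_P(\Gamma)$ is a sum over pairings of $k+1$ points, in which the pair containing the first point is labelled $P$. The noncrossing pairings add up to $v_m^{-1}\int u^{k+1}d\pi_{v_m}$. After summation in $P$ with weights $\pm\omega_P$, for any choice of signs, each other pairing is again bounded by (4.15).

The Taylor coefficients of $f$ are $O(C^k/k!)$, so these estimates can be summed over $k$. ∎

### 4.4. Completion of the proof

*Proof of (i) and (ii).* Lemmas 1(b) and 3, applied to $F=\langle\Pi,\cdot\rangle$, give $\langle\Pi,N\rangle=o_*(1)$. By (4.3), $\operatorname{tr}\Delta\to t$ in $L^2$.

By (K5) and (4.10),
$$\mathbb E\langle y,\zeta\rangle=\mathbb E\int e_x\zeta_x^2\,d\nu=\theta c/r+o_*(1)\to\beta\theta,\qquad\mathbb E|y|^2=\mathbb E\int e_x^2y_x^2\,d\nu=v_m+o_*(1).$$
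By (4.4), $D_x\langle y,\zeta\rangle=e_xy_xy_x^0$, where $y^0$ is defined like $y$ but with $t=0$. Bound (4.6) holds for $y^0$ as well, so Lemma 1(a) gives $\langle y,\zeta\rangle\to\beta\theta$.

The identity in (i) implies
$$|y|^2=\langle y,\zeta\rangle+\beta t\operatorname{tr}\Delta-\eta\|\Delta\|_2^2.\tag{4.16}$$
In particular, $v_m\le v+o(1)$.

Consider
$$F(A)=\ell^{-2}\log\operatorname{tr}\big(e^{\ell^2A}+e^{-\ell^2A}\big).$$
Duhamel's formula and Hölder's inequality show that the $j$-th derivative of $\operatorname{tr}e^A$ has norm at most $\operatorname{tr}e^A$. So $F$ is $4$-regular. Also $0\le F(A)-\|A\|_\infty\le\ell^{-2}\log2m$. Lemmas 1(b), 3 and 4 give
$$\|N\|_\infty\le2\sqrt v+o(1)+o_*(1).$$
By (4.3), this proves (i) and shows that $\mathbb E\|\Delta\|_2^2=O(1)$. Now (4.16) gives $|y|^2\to v$ and $v_m\to v$. ∎

*Proof of (iii).* Let $f$ be the multiple of $\big(1+\sin(u/(2\sqrt v))\big)^j$ with $\int f\,d\pi_v=1$. As $j$ grows, the measure $f\,d\pi_v$ concentrates at the edge $2\sqrt v$. Fix $j$ so large that $b=v^{-1}\int uf(u)\,d\pi_v(u)$ is within $\delta$ of $2/\sqrt v$. Put
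$$W=f(N)/m=\nabla F_f(N),$$
and take $b_m$ from Lemma 4. Then $W\succeq0$, $\|W\|_\infty=O(1/m)$ and $b_m\to b$. Lemmas 1(b), 3 and 4 give $\operatorname{tr}W\to1$.

By (K5), (4.4) and Taylor's formula,
$$\mathbb E|\mathcal AW-b_my|^2\lesssim\mathbb E\int\Big(\langle P_x,W\rangle^2+y_x^2(\Psi_{P_x}(N)-b_m)^2+y_x^2\,F_f''(N)[P_x,N_x]^2+O_*(1)y_x^4\Big)d\nu .$$
The first term is $O(n/m^2)=o_*(1)$, and the last is $o_*(1)$ by (4.6). In the second term, Lemmas 1(b) and 3 allow us to replace $\Psi_P(N)$ by $\mathbb E\Psi_P(\Gamma)$. It is then $o_*(1)$ by Lemma 4.

For the third term, define $V_x$ by $\langle V_x,\cdot\rangle=F_f''(N)[P_x,\cdot]$. Then $\|V_x\|_\infty=O(1/m)$, and
$$|\langle V_x,N_x\rangle|\le|\mathcal AV_x|\,|\mathcal A\mathcal GP_x|+c\|V_x\|_\infty\|\mathcal GP_x\|_1\le O_*(1)\big(|\mathcal AV_x|+1/m\big).$$
By (4.2), $|\mathcal AV_x|=O_*(1)$. By the symmetry of $F_f''$ and (4.1),
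$$\int|\mathcal AV_x|^2d\nu(x)=\sum_{z\in\Omega}\int\langle P_x,V_z\rangle^2d\nu(x)=\frac nm\sum_{z\in\Omega}\|V_z\|_2^2=O\big(n|\Omega|/m^2\big)=O_*(1).$$
Hence
$$\int y_x^2|\mathcal AV_x|^2d\nu\le\Big(\int y_x^4\,d\nu\Big)^{1/2}\Big(\int|\mathcal AV_x|^4d\nu\Big)^{1/2}=o_*(1).$$
Therefore $\mathbb E|\mathcal AW-b_my|^2=o(\ell^{-8})$. This proves (iii) and completes the proof of Theorem 4. ∎

## 5. Comments on the assumptions

The hypothesis of Theorem 3 cannot be replaced by $\kappa\to0$. The following example adapts the lower bound of Gross [13].

**Proposition 2.** *Let $d<m$ be powers of two. There is a pure state in $\mathbb C^m$ with $\kappa\le4/d$ such that, with probability at least*
$$1-\frac{nd}{m\log_2(m/d)},$$
*some orthogonal pure state has the same $n$ sampled Pauli coefficients.*

*Proof.* The average of $\kappa$ over the unit sphere of $\mathbb C^d$ is
$$\frac1d\Big(1+\frac{3(d^2-1)}{(d+1)(d+3)}\Big)=\frac4{d+3}.$$
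Choose $\phi\in\mathbb C^d$ with $\kappa(\phi)\le4/d$. Put $k=\log_2(m/d)$ and $\phi_s=\phi\otimes|s\rangle$ for $s\in\mathbb F_2^k$. Then $\kappa(\phi_0)=\kappa(\phi)$.

A Pauli matrix has zero expectation in every $\phi_s$ unless it has the form $P'\otimes\sigma_z^{w}$ with $w\in\mathbb F_2^k$. In that case its expectation is $(-1)^{w\cdot s}\langle P'\phi,\phi\rangle$. The expected number of sampled matrices of this form is $nd/m$. If there are fewer than $k$ of them, some $s\ne0$ is orthogonal to all the sampled $w$, and then $\phi_s$ and $\phi_0$ give the same coefficients. Markov's inequality finishes the proof. ∎

Taking $d\asymp(\log m)^{a}$ with $a<1$ shows that the condition on $\kappa$ in Theorem 3 would not suffice with any exponent $C_1<1$. We have not optimized the exponents, and we do not determine the threshold for states that violate Assumption 1. Since $\varepsilon\ge1/m$, that assumption also restricts the rank to a small power of $m$. Finally, all probabilities refer to a state fixed before the observables are drawn. We make no claim that one sample of size $(6+\delta)rm$ works for all such states at once.

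## References

[1] E. Abbasi, F. Salehi and B. Hassibi. Universality in learning from linear measurements. arXiv:1906.08396, 2019.

[2] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3, 2014.

[3] S. Arunachalam, S. Bravyi and A. Dutt. A note on polynomial-time tolerant testing stabilizer states. arXiv preprint, 2024.

[4] A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae* 234, 2023.

[5] Z. Bao, P. van Dordrecht and J. Helsen. Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation. *Proceedings of STOC*, 2025.

[6] E. J. Candès and B. Recht. Simple bounds for recovering low-complexity models. *Mathematical Programming* 141, 2013.

[7] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics* 12, 2012.

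[8] C.-F. Chen, A. M. Dalzell, M. Berta, F. G. S. L. Brandão and J. A. Tropp. Sparse random Hamiltonians are quantumly easy. *Physical Review X* 14, 2024.

[9] D. L. Donoho, M. Gavish and A. Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. *PNAS* 110, 2013.

[10] R. Dudeja, S. Sen and Y. M. Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Transactions on Information Theory* 70, 2024.

[11] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *PNAS* 110, 2013.

[12] S. T. Flammia, D. Gross, Y.-K. Liu and J. Eisert. Quantum tomography via compressed sensing: error bounds, sample complexity and efficient estimators. *New Journal of Physics* 14, 2012.

[13] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory* 57, 2011.

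[14] D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker and J. Eisert. Quantum state tomography via compressed sensing. *Physical Review Letters* 105, 2010.

[15] D. Gross, S. Nezami and M. Walter. Schur–Weyl duality for the Clifford group with applications. *Communications in Mathematical Physics* 385, 2021.

[16] V. Koltchinskii and D. Xia. Optimal estimation of low rank density matrices. *Journal of Machine Learning Research* 16, 2015.

[17] R. Kueng, H. Zhu and D. Gross. Low rank matrix recovery from Clifford orbits. arXiv:1610.08070, 2016.

[18] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[19] L. Leone, S. F. E. Oliviero and A. Hamma. Stabilizer Rényi entropy. *Physical Review Letters* 128, 2022.

[20] Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. *Advances in Neural Information Processing Systems* 24, 2011.

[21] S. Mehraban and M. Tahmasbi. Improved bounds for testing low stabilizer complexity states. *Proceedings of STOC*, 2025.

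[22] S. Oymak, C. Thrampoulidis and B. Hassibi. The squared-error of generalized LASSO: a precise analysis. *Proceedings of the Allerton Conference*, 2013.

[23] S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. *Information and Inference* 7, 2018.

[24] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, Springer, 1986.

[25] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.

[26] D. Xia. Estimation of low rank density matrices by Pauli measurements. *Electronic Journal of Statistics* 11, 2017.

[27] D. Xia and V. Koltchinskii. Estimation of low rank density matrices: bounds in Schatten norms and other distances. *Electronic Journal of Statistics* 10, 2016. arXiv:1604.04600.
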